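# A Short Proof of the Transductive PAC-Bayesian Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the transductive PAC-Bayesian bound of Bégin et al. [2014]. Its technical core, an estimate of a hypergeometric exponential moment, is reduced to one use of $2xy\le x^2+y^2$. The resulting bound is slightly stronger and holds for all sample sizes.

## 1 INTRODUCTION

In transductive classification [Vapnik, 1998], a learner sees $N$ inputs, receives the labels of $m$ of them chosen at random, and must predict the others. Derbeko et al. [2004] gave PAC-Bayesian guarantees for this task, with a complexity term that grows with $N$. Bégin et al. [2014] removed this growth.

Their main result has two parts. A general theorem (their Theorem 5) bounds any convex function of the training and full-sample risks in terms of an exponential moment $\mathcal T_{\mathcal D}(m,N)$. For a well-chosen function $\mathcal D^\star_{m/N}$, their Theorem 6 then states that

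$$\mathcal T_{\mathcal D^\star_{m/N}}(m,N)\;\le\; t(m,N)\stackrel{\rm def}{=}3\ln(m)\sqrt{m\left(1-\tfrac mN\right)}\qquad(20\le m\le N-20).\tag{1}$$

Together, these give the explicit risk bounds of their Corollary 7.

We prove all three statements. For the general theorem, we only condense the standard argument. The simplification concerns (1), where the difficulty lies. The original proof splits a sum into boundary and interior terms, devotes a supplementary lemma to each part, and tracks the error factors in Stirling's formula. We bound every term by the same expression, which can be summed at once. Besides the inequalities of Jensen, Markov and Pinsker, and basic properties of entropy, we use only Wallis' product.

### 1.1 Setting and Notation

Fix a set $Z$ of $N$ labeled examples and an integer $1\le m<N$. The training set $S$ is a uniformly random subset of $Z$ of size $m$. The risks $R_S(h)$ and $R_Z(h)$ are the fractions of $S$ and $Z$ that a classifier $h\in\mathcal H$ misclassifies. For a distribution $Q$ on $\mathcal H$, the Gibbs risks $R_S(G_Q)$ and $R_Z(G_Q)$ are their expectations over $h\sim Q$. A *prior* is a distribution $P$ on $\mathcal H$ that does not depend on $S$. We write

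$$\beta=\frac mN,\qquad n=\min(m,N-m),\qquad L_n=\sum_{j=1}^n\frac1j .$$

Every pair $(R_S(h),R_Z(h))$ lies in the convex set

$$\Delta=\big\{(q,\ \beta q+(1-\beta)u)\;:\;q,u\in[0,1]\big\}\subseteq[0,1]^2,$$

where $u$ stands for the risk on $Z\setminus S$. We denote by $H(q)$ the entropy of a Bernoulli distribution with parameter $q$, and by $\mathcal D_{\rm KL}(q,p)$ the Kullback-Leibler divergence between two Bernoulli distributions. Logarithms are natural.

### 1.2 A Binomial Estimate

As in the inductive theory [Maurer, 2004], the basic quantity is

$$\alpha(k,K)\stackrel{\rm def}{=}\binom Kk\frac{k^k(K-k)^{K-k}}{K^K}=\binom Kk e^{-KH(k/K)},$$

with $\alpha(0,K)=\alpha(K,K)=1$ for all $K\ge0$. The next estimate is classical [MacWilliams and Sloane, 1977, Chapter 10]. We include a proof, which borrows a series from the usual derivation of Stirling's formula [Robbins, 1955].

**Lemma 1.** *For all integers $a,b\ge1$,*

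$$\frac18\Big(\frac1a+\frac1b\Big)\;\le\;\alpha(a,a+b)^2\;\le\;\frac1{2\pi}\Big(\frac1a+\frac1b\Big).$$

*Proof.* Let $g(j)=j^{j+1/2}/j!$ and $c(a,b)=g(a)g(b)/g(a+b)$, so that $\alpha(a,a+b)^2=c(a,b)^2(\frac1a+\frac1b)$. The quantity

$$\ln\frac{g(j+1)}{g(j)}=\Big(j+\frac12\Big)\ln\Big(1+\frac1j\Big)=\sum_{i\ge0}\frac{1}{(2i+1)(2j+1)^{2i}}$$

decreases with $j$. Hence $c$ increases in each argument, and $c(a,b)^2$ lies between $c(1,1)^2=\frac18$ and

$$\lim_{j\to\infty}c(j,j)^2=\lim_{j\to\infty}\frac j2\left[\binom{2j}{j}4^{-j}\right]^2=\frac1{2\pi}.$$

The last equality is Wallis' product. □

## 2 PROOF OF THE TRANSDUCTIVE BOUNDS

### 2.1 The General Theorem

Suppose that a classifier makes $K$ errors on $Z$, of which $k$ fall in $S$. It divides $Z$ into four *cells*, with the following sizes.

| | in $S$ | outside $S$ |
|---|:---:|:---:|
| misclassified | $k$ | $K-k$ |
| correctly classified | $m-k$ | $N-K-m+k$ |

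Let $\mathcal K_K$ be the set of integers $k$ for which all four sizes are nonnegative. Since $0\le k\le m$ and $0\le K-k\le N-m$, this set has at most $n+1$ elements. For $\mathcal D:\Delta\to\mathbb R$, define

$$\mathcal T_{\mathcal D}(m,N)\stackrel{\rm def}{=}\max_{0\le K\le N}\ \sum_{k\in\mathcal K_K}\frac{\binom Kk\binom{N-K}{m-k}}{\binom Nm}\,e^{m\mathcal D(\frac km,\frac KN)}.\tag{2}$$

The following is Theorem 5 of Bégin et al. [2014], except that $\mathcal D$ need only be defined on $\Delta$ rather than on all of $[0,1]^2$.

**Theorem 2.** *Let $P$ be a prior, let $\delta\in(0,1]$, and let $\mathcal D:\Delta\to\mathbb R$ be convex. With probability at least $1-\delta$ over $S$, every distribution $Q$ on $\mathcal H$ satisfies*

$$\mathcal D\big(R_S(G_Q),R_Z(G_Q)\big)\le\frac1m\left[\mathrm{KL}(Q\|P)+\ln\frac{\mathcal T_{\mathcal D}(m,N)}\delta\right].$$

*Proof.* Let $f_S(h)=e^{m\mathcal D(R_S(h),R_Z(h))}$. We need only consider $Q$ with $\mathrm{KL}(Q\|P)<\infty$, and we write $\rho=dQ/dP$. Jensen's inequality for the convex map $(q,p,\ell)\mapsto e^{m\mathcal D(q,p)-\ell}$, with $\ell=\ln\rho(h)$, gives

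$$e^{m\mathcal D(R_S(G_Q),R_Z(G_Q))-\mathrm{KL}(Q\|P)}\;\le\;\mathop{\mathbf E}_{h\sim Q}\frac{f_S(h)}{\rho(h)}\;\le\;\mathop{\mathbf E}_{h\sim P}f_S(h).$$

The right side does not depend on $Q$. For a fixed $h$, the expectation of $f_S(h)$ over $S$ is the sum in (2) with $K=NR_Z(h)$. By Markov's inequality, the right side is therefore at most $\mathcal T_{\mathcal D}(m,N)/\delta$ with probability at least $1-\delta$. □

### 2.2 The Exponential Moment

We first recall the function $\mathcal D^\star_\beta$. Take $(q,p)\in\Delta$, with $p=\beta q+(1-\beta)u$. Let $A$ be a random bit of mean $\beta$. Let $B$ be a bit of mean $q$ given $A=1$, and of mean $u$ given $A=0$. Then $\beta\mathcal D^\star_\beta(q,p)$ is defined as the mutual information of $A$ and $B$. Conditioning on $A$ or on $B$ gives the two formulas used by Bégin et al.:

$$\beta\,\mathcal D^\star_\beta(q,p)=\beta\,\mathcal D_{\rm KL}(q,p)+(1-\beta)\,\mathcal D_{\rm KL}(u,p),\tag{3}$$

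$$\beta\,\mathcal D^\star_\beta(q,p)=H(\beta)-p\,H\Big(\frac{\beta q}p\Big)-(1-p)\,H\Big(\frac{\beta(1-q)}{1-p}\Big).\tag{4}$$

Terms of weight zero are omitted. By (3), $\mathcal D^\star_\beta$ is convex, because $\mathcal D_{\rm KL}$ is jointly convex and $u$ is linear in $(q,p)$. By (4),

$$m\,\mathcal D^\star_\beta\big(\tfrac km,\tfrac KN\big)=NH\big(\tfrac mN\big)-KH\big(\tfrac kK\big)-(N-K)H\big(\tfrac{m-k}{N-K}\big).$$

Substituting this in (2) recovers their identity

$$\mathcal T_{\mathcal D^\star_\beta}(m,N)=\frac1{\alpha(m,N)}\ \max_{0\le K\le N}\sum_{k\in\mathcal K_K}\alpha(k,K)\,\alpha(m-k,N-K).\tag{5}$$

The next theorem implies (1).

**Theorem 3.** *For all integers $1\le m<N$,*

$$\mathcal T_{\mathcal D^\star_\beta}(m,N)\;\le\;\tau(m,N)\stackrel{\rm def}{=}\Big(2+\frac{L_n}\pi\Big)\sqrt{8m\left(1-\tfrac mN\right)}.$$

*Moreover, $\tau(m,N)<t(m,N)$ whenever $m\ge20$.*

*Proof.* Define a decreasing sequence by $w(0)=1$ and $w(j)=\frac1{2\pi j}$ for $j\ge1$. Then

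$$\alpha(a,a+b)^2\le w(a)+w(b)\qquad\text{for all integers }a,b\ge0.\tag{6}$$

This is Lemma 1 when $ab>0$, and otherwise the left side equals $1=w(0)$. From (6) and $2xy\le x^2+y^2$,

$$2\,\alpha(k,K)\,\alpha(m-k,N-K)\;\le\;w(k)+w(K-k)+w(m-k)+w(N-K-m+k).$$

As $k$ ranges over $\mathcal K_K$, each of the four cell sizes takes at most $n+1$ nonnegative integer values, without repetition. Each term on the right thus sums to at most $w(0)+\dots+w(n)$, and so

$$\sum_{k\in\mathcal K_K}\alpha(k,K)\,\alpha(m-k,N-K)\;\le\;2\sum_{j=0}^nw(j)\;=\;2+\frac{L_n}\pi.$$

Lemma 1 also gives $1/\alpha(m,N)\le\sqrt{8m(1-m/N)}$, so the first claim follows from (5).

For $m\ge20$, we have $L_n\le L_m\le L_{20}+\ln\frac m{20}$, with $L_{20}<3.6$. Since $\sqrt8\,(2+3.6/\pi)<8.9<3\ln20$ and $\sqrt8/\pi<3$,

$$\sqrt8\Big(2+\frac{L_n}\pi\Big)<3\ln20+3\ln\frac m{20}=3\ln m.\qquad\square$$

### 2.3 Explicit Risk Bounds

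The two theorems yield Corollary 7 of Bégin et al. [2014], in the following stronger form. The deduction is theirs.

**Corollary 4.** *Let $1\le m<N$, let $P$ be a prior, and let $\delta\in(0,1]$. With probability at least $1-\delta$ over $S$, every distribution $Q$ on $\mathcal H$ satisfies*

$$\text{a)}\quad\mathcal D^\star_{m/N}\big(R_S(G_Q),R_Z(G_Q)\big)\le\frac1m\left[\mathrm{KL}(Q\|P)+\ln\frac{\tau(m,N)}\delta\right],$$

$$\text{b)}\quad R_Z(G_Q)\le R_S(G_Q)+\sqrt{\frac{1-\frac mN}{2m}\left[\mathrm{KL}(Q\|P)+\ln\frac{\tau(m,N)}\delta\right]}.$$

*If $m\ge20$, both bounds remain true with $t(m,N)$ in place of $\tau(m,N)$.*

*Proof.* Theorems 2 and 3 give (a). Apply Pinsker's inequality $\mathcal D_{\rm KL}(x,y)\ge2(x-y)^2$ to both terms of (3). Since $u-p=\frac\beta{1-\beta}(p-q)$, we get

$$\mathcal D^\star_\beta(q,p)\ge2(q-p)^2+\frac{2(1-\beta)}\beta(u-p)^2=\frac{2(q-p)^2}{1-\beta}.$$

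Thus (a) implies (b). The last assertion follows from $\tau<t$. □

### 2.4 Relation with Earlier Work

The closest work is the proof of Theorem 6 in Bégin et al. [2014], and we know of no shorter earlier proof of (1). The identity (5) is theirs, as is the plan of estimating each factor $\alpha$, which they adapt from Maurer [2004]. The function in (3) already appears in Derbeko et al. [2004]. Our proof of Theorem 2 is the argument of Germain et al. [2009] and Bégin et al., with the change of measure and the convexity step merged into one use of Jensen's inequality.

The two proofs of (1) differ after (5). Bégin et al. set aside the two extreme values of $k$ and bound their contribution in Lemma S10. They apply Stirling's bounds to the other terms, which leaves the sum

$$\sum_k\sqrt{\Big(\frac1k+\frac1{K-k}\Big)\Big(\frac1{m-k}+\frac1{N-K-m+k}\Big)}.$$

Lemma S11 bounds this sum by $2(1+\ln m)$. (We rely on their main text for the content of these two supplementary lemmas.)

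In our proof, the weight $w(0)=1$ makes (6) valid for empty cells, so Lemma S10 has no counterpart. The inequality $2xy\le x^2+y^2$ separates the four cells. It replaces Lemma S11 and makes the relative sizes of $K$, $N-K$ and $m$ irrelevant. Finally, Lemma 1 has no error factors to control, and the assumption $N-m\ge20$ disappears.

Other related results do not give (1). Harremoës [2014] bounds the probability of a contingency table through its mutual information, and notes that his estimate does not cover empty cells. Tang and Liu [2024] bound the gap between test and training risks for bounded losses and arbitrary sample sizes, using martingales. Shekhar and Ramdas [2026] build confidence intervals from the rate function (3), using an estimate whose prefactor is polynomial in $N$.

## 3 TIGHTNESS STUDY

The shorter argument loses at most a constant factor, whatever the sample sizes. This section is not needed for the preceding proofs.

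**Proposition 5.** *For all integers $1\le m<N$, we have $\mathcal T_{\mathcal D^\star_\beta}(m,N)\ge\frac13\,\tau(m,N)$.*

*Proof.* In (5), take $K=m$ and write $k=m-j$, so that $0\le j\le n$. The summand is $\alpha(m-j,m)\,\alpha(j,N-m)$. It equals $1$ for $j=0$. For $j\ge1$, each factor is at least $1/\sqrt{8j}$, either by Lemma 1 or because it equals $1$. Lemma 1 also gives $1/\alpha(m,N)\ge\sqrt{2\pi m(1-m/N)}$. Therefore

$$\mathcal T_{\mathcal D^\star_\beta}(m,N)\ge\Big(1+\frac{L_n}8\Big)\sqrt{2\pi m\left(1-\tfrac mN\right)}.$$

The claim follows from $3\sqrt{2\pi}>2\sqrt8$ and $\frac38\sqrt{2\pi}>\frac{\sqrt8}\pi$. □

In particular, the factor $\ln m$ in (1) cannot be replaced by a constant.

## 4 CONCLUSION

The transductive bounds of Bégin et al. [2014] follow from the usual PAC-Bayesian argument and one observation: each term of the exponential moment is controlled by a sum of four weights, one for each cell of the error table. Summing the weights recovers their theorem with its stated constant. It also gives a bound for every $1\le m<N$ that is within a factor of three of the exact moment.
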